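# Hasty Promotions Compound: The Wall-Clock Cost of Asynchronous Successive Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous successive halving (ASHA) is a standard scheduler for parallel hyperparameter search. It promotes configurations before their competitors have reported, and the resulting mistakes are generally believed to be cheap. We show that they can cost a polynomial factor, and we determine the exponent. Let $P$ be the number of workers, $R$ the cost of one full training run, and $\eta$ the reduction factor. Suppose that early losses predict final ones, $\epsilon\le 1/R$, and $P$ is at least of order $\log R$. Then the worst-case time for ASHA to find a configuration in the best $\epsilon$-fraction is
$$\tilde\Theta\Big(R+\frac1{P\epsilon}+R\,(P\epsilon)^{-1/\eta}\Big),$$
while the optimal time consists of the first two terms alone. The lower bound holds even with perfectly predictive early losses, if better configurations train slower by an arbitrarily small margin. The upper bound allows heavy-tailed runtimes that depend on the configuration. One change to the promotion quota removes the third term without introducing synchronization.

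## 1 INTRODUCTION

Early stopping makes large hyperparameter searches affordable. Successive halving (SHA) [1, 2] trains many configurations briefly, keeps the best $1/\eta$ of them, trains these $\eta$ times longer, and repeats. Its stages are called *rungs*. On a cluster, this procedure meets two difficulties.

**Synchronization Barriers.** SHA ranks a rung only after all its jobs have finished, so one slow job holds up every promotion.

**Premature Promotions.** ASHA [4] removes the barrier by promoting any configuration in the best $1/\eta$ of the results received *so far*. Some of these promotions are wrong in hindsight.

Li et al. [4] argue heuristically that the fraction of wrong promotions vanishes, with about $\sqrt n$ of them among $n$ configurations at the first rung. A recent survey reports that they usually do little harm [5]. To our knowledge, whether ASHA keeps the guarantees of SHA has remained open. We answer this question in the negative, with the following results.

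1. ASHA can be slower than SHA by a factor $\tilde\Omega(R^{1/\eta})$ even when all rungs rank the configurations identically. With less informative early losses, the factor can be $R^{1/2-o(1)}$ for every fixed $\eta$, even on one worker.
2. When early losses are predictive, we prove a wall-clock guarantee for ASHA that matches the first lower bound up to logarithmic factors.
3. We give a barrier-free variant that is optimal among all schedulers up to logarithmic factors.

### 1.1 RELATED WORKS

**Synchronous Halving:** SHA was analyzed for stochastic bandits in [1] and for deterministic learning curves in [2]. Hyperband [3] extended the analysis to randomly sampled configurations. These results count total work. Koyamada et al. [8] show that a batched version reproduces the sequential algorithm when there are enough batches. In their model, runtimes do not affect the order of the results.

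**Asynchronous Halving:** Besides its original form [4], ASHA has a stopping form, which never resumes a rejected configuration [6]. Hyper-Tune [7] recognizes inaccurate promotions as a practical problem and delays them by a heuristic rule. We know of no wall-clock error bounds for these schedulers.

**Random Runtimes:** Kandasamy et al. [9] compare synchronous and asynchronous Thompson sampling under random evaluation times, without early stopping. Dutta et al. [10] convert job counts into wall-clock time by a renewal argument for workers that are never idle. Our Lemma 5 is a finite-time form of that argument.

**Rank-Based Hiring:** A firm that hires each candidate who would rank in the best fraction $p$ of its staff hires on the order of $n^p$ of $n$ candidates [11]; see also [12, 13]. Our exponent comes from this known growth law, and we reprove the estimate that we need.

### 1.2 OUR CONTRIBUTIONS

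Counting mistakes one rung at a time misses a feedback effect. A wrong promotion enlarges the next rung, which raises that rung's quota and causes further promotions. We show that the first $P$ configurations can fill every rung to almost the same size. The rungs then filter no better than a single hiring rule. Of the first $n$ configurations, ASHA fully trains at least about $P(n/P)^{1/\eta}$, where SHA fully trains $n/R$.

The matching upper bound must handle jobs that overtake each other and configurations that resume long after being paused. We do this with an inequality that holds for every order of completions (Lemma 8).

Section 2 sets up the model and Section 3 states the results. Section 4 analyzes runtime. The remaining proofs are in the Appendix.

## 2 PROBLEM FORMULATION

Fix an integer $\eta\ge2$ and rungs $0,\dots,K$, with $K\ge1$ and $R=\eta^K$. Configurations $\theta_1,\theta_2,\dots$ are i.i.d. Configuration $i$ has loss $\ell_k(\theta_i)$ at rung $k$, and each $\ell_k(\theta_i)$ has a continuous distribution. Let $F$ be the distribution function of the final loss. The *quantile* $u_i=F(\ell_K(\theta_i))$ is uniform on $[0,1]$, and smaller is better.

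### 2.1 SYSTEM MODEL

There are $P$ workers. Job $(i,k)$ occupies one worker for time $\eta^kX_{i,k}$ and then reveals $\ell_k(\theta_i)$. For $k\ge1$, it can be launched only after job $(i,k-1)$ completes. Launching it *promotes* $i$ from rung $k-1$.

Configurations start in index order, and jobs are not interrupted. Simultaneous events are processed one at a time, in a fixed order. We write $n=n(t)$ for the number of configurations started by time $t$, and $N_k$ for the number that have completed rung $k$.

### 2.2 PERFORMANCE METRICS

**Definition 1 (Time to error $\epsilon$).** $T_\epsilon$ is the first time at which a configuration with $u_i\le\epsilon$ completes rung $K$.

From time $T_\epsilon$ on, the best fully trained configuration lies in the best $\epsilon$-fraction of the search space.

### 2.3 VARIANTS OF SUCCESSIVE HALVING

**SHA:** Start a multiple of $R$ configurations. Once a rung is complete, promote its best $1/\eta$ fraction.

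**ASHA:** For $k<K$, let $\mathrm{Top}_k$ contain the best $q_k$ configurations that have completed rung $k$, where the *quota* is
$$q_k=\lfloor N_k/\eta\rfloor .$$
A member of $\mathrm{Top}_k$ is *promotable* if its next job has not been launched. A free worker promotes a promotable configuration if one exists, and otherwise starts a new one. At most one configuration is ever promotable (Lemma 4), so no priority rule is needed.

**Anchored ASHA:** Our variant uses the quota
$$q_k=\lfloor n/\eta^{k+1}\rfloor . \tag{1}$$
If $N_k<q_k$, then $\mathrm{Top}_k$ is the whole rung. A worker with a choice prefers the configuration it has just trained.

**Eager schedulers:** A scheduler is *eager* if it starts $P$ configurations at time zero and immediately promotes any configuration that completes a rung $k<K$ with rank at most $N_k/\eta$. Both the rank and $N_k$ count the new arrival. ASHA and its stopping form are eager.

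### 2.4 ASSUMPTIONS

1. **Runtimes.** Given the configurations, the $X_{i,k}$ are independent, with laws depending only on $(\theta_i,k)$. They satisfy $X_{i,k}\ge1$ and $\mathbb E[X_{i,k}\mid\theta_i]\le\mu$. No higher moment is required.
2. **$\delta$-consistency.** Put $h_k=\eta^{-k-1}$. Almost surely, for all $i,j$ and $k<K$,
$$u_j>(1+\delta)u_i+\delta h_k\quad\Longrightarrow\quad \ell_k(\theta_i)<\ell_k(\theta_j).$$

The second assumption asks rung $k$ to resolve quantiles at the scale $h_k$ at which it cuts. Appendix A derives it from the envelope model of [3].

Constants $C$, and those in asymptotic notation, may depend on $\eta$. We set $L=\lceil C_0\ln(P/\epsilon)\rceil$ for a sufficiently large constant $C_0$. A tilde hides powers of $L$.

| CONSTANTS | | RANDOM VARIABLES | |
|---|---|---|---|
| Workers | $P$ | Quantile of configuration $i$ | $u_i$ |
| Reduction factor | $\eta$ | Number of $i\le m$ with $u_i\le x$ | $U(m,x)$ |
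| Cost of the top rung | $R$ | Start time of configuration $m+1$ | $S_m$ |
| Bound on the mean runtime factor | $\mu$ | Rung-$k$ jobs launched before configuration $m+1$ | $J_k(m)$ |

## 3 MAIN RESULTS

### 3.1 RUNTIME LOWER BOUNDS

Our first instance has perfect early losses. Its only difficulty is that better configurations take slightly longer to train.

**Theorem 1.** Let $\ell_k(\theta_i)=u_i$ for all $k$, and let $X_{i,k}=1+\zeta(1-u_i)$ for any $\zeta\in(0,1]$. Suppose that $P\ge2\eta(K+1)$. For every eager scheduler, with probability at least $1-8/P$,
$$n(t)\le 2P\,(4+4t/R)^{\eta}\qquad\text{for all }t\ge0 .$$

On this instance, SHA finds the best of $\Omega(PR/\log R)$ configurations by time $6R$ (Section 4.1). By then ASHA has started only $O(P)$ configurations, the same order as random search without early stopping.

ASHA can also be run with no top rung [4]. The effect then lasts exponentially long.

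**Corollary 1.** On the same instance with $P\ge4\eta$, with probability at least $1-8/P$, ASHA with no top rung starts at most $2\cdot 8^\eta P$ configurations by time $\eta^{\lfloor P/(2\eta)\rfloor-1}$.

For general learning curves, a polynomial slowdown needs neither parallelism nor unequal runtimes.

**Theorem 2.** Let $P=1$ and $X_{i,k}=1$, and let the $v_i$ be independent and uniform on $[0,1]$. Set $\ell_0(\theta_i)=v_i$, and for $k\ge1$ set
$$\ell_k(\theta_i)=u_i=\begin{cases}1/\eta-v_i,& v_i\le1/\eta,\\ v_i,& v_i>1/\eta.\end{cases}$$
For every $\kappa>0$, ASHA satisfies $\Pr(T_{1/R}\ge R^{3/2-\kappa})\to1$ as $K\to\infty$. SHA with $R$ configurations has $T_{1/R}\le(K+1)R$ with probability at least $(1-e^{-1})/2-o(1)$.

Rung 0 identifies the best $1/\eta$ of this search space correctly, and only reverses the order within it. The proof is in Appendix B.2.

### 3.2 ERROR ANALYSIS OF ASHA

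For consistent learning curves, the instance of Theorem 1 is the worst one up to logarithmic factors.

**Theorem 3.** Let $\epsilon\le1/R$, and let Assumptions 1 and 2 hold with $\delta\le L^{-2}$. With probability at least $3/4$, ASHA satisfies
$$T_\epsilon\le C\mu L^6\Big(R+\frac1{P\epsilon}+R\,(P\epsilon)^{-1/\eta}\Big).$$

The proof is in Appendix C.1. Theorem 2 shows that Assumption 2 cannot be dropped when $\eta\ge3$. The first two terms are unavoidable for any scheduler.

**Lemma 1.** With probability at least $7/8$, any scheduler has $n(T_\epsilon)>1/(8\epsilon)$ and $T_\epsilon\ge\max\{R,\,1/(16P\epsilon)\}$.

*Proof.* With probability at least $7/8$, none of the first $\lfloor1/(8\epsilon)\rfloor$ configurations has $u_i\le\epsilon$. A rung-$K$ job takes time at least $R$, so $T_\epsilon\ge R$. Every job takes time at least one, so $n(T_\epsilon)\le P(T_\epsilon+1)\le2PT_\epsilon$. ∎

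**Corollary 2.** Fix $\mu>1$. Let $\epsilon\le1/R$ and $P\ge\max\{64,\,2\eta(K+1)\}$. Over the instances of Theorem 3, the worst-case median of $T_\epsilon$ for ASHA is
$$\tilde\Theta\Big(R+\frac1{P\epsilon}+R\,(P\epsilon)^{-1/\eta}\Big).$$

*Proof.* The upper bound is Theorem 3. The instance of Theorem 1 with $\zeta\le\mu-1$ satisfies both assumptions. With probability at least $3/4$, the conclusions of Theorem 1 and Lemma 1 both hold. Then
$$8T_\epsilon/R\ge4+4T_\epsilon/R\ge(16P\epsilon)^{-1/\eta},$$
and Lemma 1 supplies the other two terms. ∎

At $\epsilon=1/(PR)$, the worst-case time of ASHA is therefore $\tilde\Theta(R^{1+1/\eta})$. We show next that $\tilde O(R)$ is achievable.

### 3.3 ANCHORED QUOTAS

In ASHA, a rung's quota depends on earlier promotion decisions. The quota (1) depends only on the number of configurations started, which breaks the feedback.

**Theorem 4.** Let $\epsilon\le1/R$, and let Assumptions 1 and 2 hold with $\delta\le1/10$. With probability at least $3/4$, Anchored ASHA satisfies
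$$T_\epsilon\le C\mu L\Big(R+\frac{LR}{P}+\frac1{P\epsilon}\Big).$$

The proof is in Appendix C.2. For fixed $\mu$ and $P\ge L$, the bound is within one logarithmic factor of Lemma 1.

**Remark 1.** With bounded runtimes, SHA has a comparable runtime. Theorem 4 shows that barriers are not needed to obtain it. Anchored ASHA never idles a worker, tolerates heavy tails, and does not use $\epsilon$, $\delta$ or $\mu$.

## 4 RUNTIME ANALYSIS

### 4.1 RUNTIME OF SHA

On the instance of Theorem 1, every $X_{i,k}$ is at most 2. SHA with $m$ configurations returns the best of them within time
$$2\sum_{k=0}^K\eta^k\Big\lceil\frac{m\eta^{-k}}{P}\Big\rceil\le\frac{2(K+1)m}{P}+4R .$$
For $m=\lfloor P/(K+1)\rfloor R$, this is at most $6R$.

### 4.2 RUNTIME OF EAGER SCHEDULERS

We continue with the instance of Theorem 1. A configuration is *paused* if it completes a rung below $K$ and is not promoted at once. It is *express* if it is never paused.

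Let $Z_j$ count the express configurations among the first $j$. Let $\rho_j$ be the rank of $u_j$ among $u_1,\dots,u_j$. These relative ranks are independent, and $\rho_j$ is uniform on $\{1,\dots,j\}$.

**Lemma 2.** For an eager scheduler, $Z_P\ge P-K(\eta-1)$. Moreover, configuration $j$ is express whenever $\eta\rho_j\le Z_{j-1}$.

*Proof.* Let $s_i$ be the start time of $i$. It completes rung $k$ no earlier than
$$s_i+\big(1+\zeta(1-u_i)\big)\sum_{r\le k}\eta^r,$$
with equality if it has not been paused. Suppose that $j$ completes rung $k$ without having been paused. At that moment:

- (a) every better configuration that has completed rung $k$ started strictly before $j$;
- (b) every worse express configuration $i<j$ has completed rung $k$.

If $j\le P$, then $s_j=0$, so $j$ has rank one by (a). It can be paused only if it is among the first $\eta-1$ to complete that rung. Summing over the rungs gives the first claim.

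For general $j$, let $b$ be its rank on completing rung $k$. By (a), $b\le\rho_j$. By (b), at least $Z_{j-1}-\rho_j$ worse configurations have completed the rung. If $\eta\rho_j\le Z_{j-1}$, then
$$N_k\ge b+(\eta-1)\rho_j\ge\eta b,$$
so $j$ is promoted at once. Induction on $k$ finishes the proof. ∎

**Lemma 3.** If $P\ge2\eta(K+1)$, then with probability at least $1-8/P$,
$$Z_m\ge\frac P4\Big(\frac m{2P}\Big)^{1/\eta}\qquad\text{for all }m\ge P .$$

*Proof.* Subtract an independent uniform variable on $(0,1)$ from each $\rho_j$. The results $\tilde\rho_j$ are independent and uniform on $(0,j)$. Define
$$V_P=P/2,\qquad V_j=V_{j-1}+\mathbf 1\{\eta\tilde\rho_j\le V_{j-1}\}\quad(j>P).$$
We claim that $Z_j\ge V_j+\eta$ on every sample path. For $j=P$ this follows from Lemma 2. If $V$ increases at step $j$, then $\eta\rho_j\le V_{j-1}+\eta\le Z_{j-1}$, so $Z$ increases too.

Given $V_P,\dots,V_{j-1}$, the increase has probability $V_{j-1}/(\eta j)$. Hence $M_j=V_j/g_j$ is a martingale with mean $P/2$, where
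$$g_j=\prod_{i=P+1}^j\Big(1+\frac1{\eta i}\Big)\ge\prod_{i=P+1}^j\Big(1+\frac1i\Big)^{1/\eta}\ge\Big(\frac j{2P}\Big)^{1/\eta}.$$
Its increments satisfy
$$\mathbb E(M_j-M_{j-1})^2\le\frac{\mathbb EV_{j-1}}{\eta j\,g_j^2}=\frac P2\cdot\frac{g_j-g_{j-1}}{g_j^2}\le\frac P2\Big(\frac1{g_{j-1}}-\frac1{g_j}\Big).$$
The total variance is at most $P/2$. By the $L^2$ maximal inequality, $\inf_jM_j\ge P/4$ with probability at least $1-8/P$. ∎

***Proof of Theorem 1.*** At time $t$, every express configuration that has started is either running or fully trained. At most $P$ are running, and at most $Pt/R$ are fully trained. Thus $Z_{n(t)}\le P(1+t/R)$. Apply Lemma 3. ∎

***Proof of Corollary 1.*** Take $K=\lfloor P/(2\eta)\rfloor-1$. No rung-$K$ job completes by time $\eta^K$, so until then the runs with and without a top rung coincide. Apply Theorem 1 at $t=R$. ∎

### 4.3 RUNTIME OF ASHA ON CONSISTENT INSTANCES

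Call a configuration *active* if it is running or promotable.

**Lemma 4.** Anchored ASHA has at most $P+K$ active configurations. ASHA has at most $P$, and at most one of them is promotable, in which case it is promoted at once. The quotas of ASHA are nonincreasing in $k$ and satisfy
$$q_k\ge nh_k-P-2. \tag{2}$$

*Proof.* A completion at rung $k$ ends one job and adds at most one member to $\mathrm{Top}_k$, so it does not increase the active count. Neither does a promotion. A new configuration starts only when none is promotable. Starting it changes no quota in ASHA, and raises each of the $K$ anchored quotas by at most one. This gives both bounds on the active count.

In ASHA, a configuration becomes promotable only at a completion, and the freed worker takes it.

Monotonicity follows from $N_k\le N_{k-1}$. Put $q_{-1}=n$. A member of $\mathrm{Top}_{k-1}$ that has not completed rung $k$ is active, as is a started configuration that has not completed rung 0. Hence $q_k\ge(q_{k-1}-P)/\eta-1$, and (2) follows by induction. ∎

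**Lemma 5.** Fix $m$ and numbers $a_0,\dots,a_K\ge0$. For ASHA,
$$\Pr\Big(J_k(m)\le a_k\text{ for all }k,\ \text{ and }\ S_m>\frac{10\mu}P\sum_k\eta^ka_k\Big)\le\frac1{10}.$$

*Proof.* No worker is idle, so $PS_m$ is at most the total duration of the jobs launched before configuration $m+1$. If $J_k(m)\le a_k$ for all $k$, this is at most the total duration of the first $\lfloor a_k\rfloor$ jobs of each rung $k$.

Condition on all configurations and on the durations of all previously launched jobs. These determine the next job, whose runtime factor then has mean at most $\mu$. The expected total is thus at most $\mu\sum_k\eta^ka_k$. Apply Markov's inequality. ∎

It remains to count jobs. The following lemma is proved in Appendix B.1.

**Lemma 6.** Under the hypotheses of Theorem 3, put $Q=PL^6$ and $\bar n=2\lceil L^4/\epsilon\rceil$. With probability at least $0.99$, for all $k\le K$ and $m\le\bar n$,
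$$J_k(m)\le C\big(m\eta^{-k}+Q\,(m/Q)^{1/\eta}\big).$$

## 5 CONCLUSIONS

ASHA does not inherit the guarantees of successive halving. Its premature promotions reinforce one another, and on consistent learning curves they add $\tilde\Theta(R(P\epsilon)^{-1/\eta})$ to its worst-case time bound. Tying the quotas to the number of configurations started removes this term.

Two questions remain. Theorem 1 uses runtimes that are monotone in quality. For runtimes independent of the configuration, Theorem 3 still applies, but we do not know whether it is tight. For arbitrary learning curves, Theorem 2 gives a slowdown exponent of at least $1/2$, and we have not determined the exact value.

## REFERENCES

[1] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[2] K. Jamieson, A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016.

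[3] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.

[4] L. Li, K. Jamieson, A. Rostamizadeh, et al. A system for massively parallel hyperparameter tuning. MLSys, 2020. arXiv:1810.05934.

[5] L. Franceschi, M. Donini, V. Perrone, et al. Hyperparameter optimization in machine learning. arXiv:2410.22854.

[6] A. Klein, L. Tiao, T. Lienart, C. Archambeau, M. Seeger. Model-based asynchronous hyperparameter and neural architecture search. Preprint, 2020.

[7] Y. Li, Y. Shen, H. Jiang, et al. Hyper-Tune: Towards efficient hyper-parameter tuning at scale. PVLDB, 2022.

[8] S. Koyamada, S. Nishimori, S. Ishii. A batch sequential halving algorithm without performance degradation. arXiv:2406.00424.

[9] K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Asynchronous parallel Bayesian optimisation via Thompson sampling. arXiv:1705.09236.

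[10] S. Dutta, G. Joshi, S. Ghosh, P. Dube, P. Nagpurkar. Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD. AISTATS, 2018.

[11] A. Krieger, M. Pollak, E. Samuel-Cahn. Select sets: Rank and file. Annals of Applied Probability, 2007.

[12] A. Broder, A. Kirsch, R. Kumar, M. Mitzenmacher, E. Upfal, S. Vassilvitskii. The hiring problem and Lake Wobegon strategies. SODA, 2008.

[13] S. Janson. The hiring problem with rank-based strategies. Electronic Journal of Probability, 2019.

## A CONSISTENCY DISCUSSION

Following [3], suppose that $|\ell_k-\ell_K|\le\gamma_k$ and that $F(x)=(x-\nu)^\beta$ on $[\nu,\nu+1]$. If $j$ beats $i$ at rung $k$, then for $\delta\in(0,1]$,
$$u_j\le\big(u_i^{1/\beta}+2\gamma_k\big)^\beta\le(1+\delta)u_i+C_\beta\,\delta^{1-\max\{1,\beta\}}\gamma_k^\beta .$$
The second step uses subadditivity for $\beta\le1$ and convexity for $\beta>1$. Assumption 2 therefore holds if $C_\beta\gamma_k^\beta\le\delta^{\max\{1,\beta\}}h_k$ for all $k<K$.

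For the polynomial envelope $\gamma_k=(r\eta^k)^{-1/\alpha}$, this is a lower bound on the resource $r$ used at rung 0. Passing from constant $\delta$ to $\delta=L^{-2}$ multiplies the required $r$ by a power of $L$.

## B RUNTIME ANALYSIS PROOFS

### B.1 Counting the jobs of ASHA

Assumption 2 weakens as $\delta$ grows, so we may take $\delta=L^{-2}$. Put $B=PL^4=\delta Q$. For large $C_0$ we have $L\ge40$, $K\le L/4$, $1+\ln\bar n\le L$ and $KP+2\le B$.

By Bernstein's inequality, a sum of independent indicators with mean $M$ deviates from $M$ by more than $\delta M+B/2$ with probability at most
$$2e^{-\delta B/6}\le2e^{-L^2/6}. \tag{3}$$
Apply this to $U(m,x)$ on the grid $x\in\bar n^{-1}\mathbb Z$, and use monotonicity between grid points. With probability at least $0.995$,
$$|U(m,x)-mx|\le\delta mx+B\qquad\text{for all }m\le\bar n,\ x\in[0,1]. \tag{4}$$
Taking left limits gives the same bound for the number of $u_i<x$. The next two lemmas are deterministic consequences of (4).

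**Lemma 7.** Consider a moment when $m\le\bar n$ configurations have started, and let $i$ have completed rung $r<K$. Then $i\in\mathrm{Top}_r$ if either of the following holds:

- (a) $u_i<(1-3\delta)u_j-B/m$ for some $j\in\mathrm{Top}_r$;
- (b) $u_i<(1-4\delta)q_r/m-2B/m$.

*Proof.* Neither condition can hold if $\mathrm{Top}_r$ is empty. Otherwise, let $c$ be the largest quantile in $\mathrm{Top}_r$. By (2) and (4),
$$mh_r-B\le q_r\le U(m,c)\le(1+\delta)mc+B .$$
The upper bound on $q_r$ shows that (b), like (a), implies $u_i<(1-3\delta)c-B/m$. The display also gives $h_r\le2c+2B/m$. Therefore
$$(1+\delta)u_i+\delta h_r<(1-2\delta)c-B/m+2\delta c+2\delta B/m\le c .$$
By Assumption 2, $i$ beats a member of $\mathrm{Top}_r$, so it belongs to $\mathrm{Top}_r$. ∎

**Lemma 8.** Suppose that $j$ is promoted from rung $k$ when $m\le\bar n$ configurations have started and $q_k=q$. Then
$$u_j\le\frac qm+\frac{20(\delta q+B)}j .$$

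*Proof.* Let $t_0,\dots,t_k$ be the moments just before the promotions of $j$ from rungs $0,\dots,k$. Call a configuration *exceptional* if it is active at one of these moments. By Lemma 4, at most $KP\le B$ configurations are exceptional. Put
$$a=\max\{0,\,(1-4\delta)q/m-2B/m\},\qquad b=(1-3\delta)u_j-B/j .$$

An inactive configuration that has started has completed rung 0. An inactive member of $\mathrm{Top}_r$ has completed rung $r+1$. Using these two facts, we find two disjoint groups in $\mathrm{Top}_k$ at time $t_k$.

- *Nonexceptional $i\le m$ with $u_i<a$.* Apply Lemma 7(b) at time $t_k$ for $r=0,\dots,k$ in turn, using $q_r\ge q$.
- *Nonexceptional $i\le j$ with $a\le u_i<b$.* Apply Lemma 7(a) at time $t_r$ for $r=0,\dots,k$ in turn. At that time $j\in\mathrm{Top}_r$, and at least $j$ configurations have started.

If $b>a$, counting both groups with (4) gives
$$q\ge(1-\delta)ma+(1-\delta)jb-(1+\delta)ja-4B .$$
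We have $(1-\delta)ma\ge(1-5\delta)q-2B$ and $ja\le jq/m\le q$. Hence
$$(1-\delta)jb\le jq/m+6\delta q+6B .$$
This inequality also holds if $b\le a$, since $a\le q/m$. Substituting for $b$ yields
$$(1-4\delta)ju_j\le jq/m+6\delta q+7B.$$
The claim follows from $(1-4\delta)^{-1}\le1+8\delta\le2$. ∎

***Proof of Lemma 6.*** Let $g=1+50\eta/L$, and define
$$\phi_k(m)=m\eta^{-k}+Q(m/Q)^{1/\eta},\qquad A_k=g^k\phi_k .$$
For $k<K$ and $j\le m\le\bar n$, define the deterministic numbers
$$p_j^{k,m}=\frac{A_k(j)}{\eta j}+\frac{20(\delta A_k(m)+B)}j .$$
By (3) and a union bound, with probability at least $0.995$, for all such $k$ and $m$,
$$\#\{j\le m:u_j\le p_j^{k,m}\}\le(1+\delta)\sum_{j\le m}p_j^{k,m}+B. \tag{5}$$

On the events (4) and (5), we show by induction on $k$ that $J_k(m)\le A_k(m)$ for all $m\le\bar n$. Since $J_k(m)\le m$, this is immediate if $k=0$ or $m\le Q$.

Assume the claim for $k$, and let $m>Q$. Suppose that $j$ is promoted from rung $k$ when $m'\in[j,m]$ configurations have started. The quota then satisfies $q\le J_k(m')/\eta\le A_k(m')/\eta$. The function $A_k(x)$ is increasing and $A_k(x)/x$ is decreasing, so Lemma 8 gives $u_j\le p_j^{k,m}$.

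We now use the estimates
$$\sum_{j\le m}j^{1/\eta-1}\le\eta m^{1/\eta},\qquad \sum_{j\le m}\frac1j\le L,\qquad \phi_k\le\eta\phi_{k+1},\qquad B\le\delta\phi_{k+1}(m).$$
They give
$$\sum_{j\le m}p_j^{k,m}\le g^k\phi_{k+1}(m)\Big(1+\frac{20(\eta+1)}L\Big).$$
By (5),
$$J_{k+1}(m)\le g^k\phi_{k+1}(m)\Big[(1+\delta)\Big(1+\frac{20(\eta+1)}L\Big)+\delta\Big]\le A_{k+1}(m).$$
This completes the induction. Finally, $g^K\le e^{50\eta}$. ∎

### B.2 Proof of Theorem 2

Call configuration $i$ *low* if $v_i\le1/\eta$. Let
$$D_m=\#\{i\le m: i\text{ is low}\}-\lfloor m/\eta\rfloor .$$
Up to rounding, $D_m$ is a centered random walk with bounded steps.

**SHA.** The run takes time $(K+1)R$. If $D_R\le0$, every low configuration passes rung 0, and the best of them is fully trained. This event has probability tending to $1/2$.

Given the set of low configurations, their quantiles are independent and uniform on $[0,1/\eta]$. Their number is $(1+o(1))R/\eta$ in probability. Hence the conditional probability that one of them has quantile at most $1/R$ tends to $1-e^{-1}$.

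**ASHA.** We may assume that $\kappa<1/2$. Put $\bar m=\lfloor R/K\rfloor$. With probability at least $1-1/K$, none of the first $\bar m$ configurations has $u_i\le1/R$. It therefore suffices to show that $R^{1/2-\kappa}$ configurations are fully trained before configuration $\bar m+1$ starts.

Let $\xi=1-\eta^{-\kappa/3}$, and fix an integer $\lambda$ with $\xi(\lambda-1)\ge4\eta$. Set
$$x_k=R^{-1/2-\kappa/3}(1-\xi)^k,\qquad\text{so that}\quad x_K=R^{-1/2-2\kappa/3}.$$

*Step 1: a long excursion.* Let $W$ be a Brownian motion. Consider the event that $W>0$ on $[a,\lambda a]$ and $W(2\lambda a)<0$. By scaling, its probability is positive and does not depend on $a$. It therefore occurs for infinitely many $a=2^{-i}$ with positive probability, and hence almost surely by Blumenthal's zero-one law.

By Donsker's theorem and the Skorokhod representation, the following holds with probability tending to one. There are indices $m_0\ge\bar m/K$ and $m_1\in(\lambda m_0,\bar m]$ such that
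$$D_m\ge\sqrt{\bar m}/K\quad\text{for }m_0\le m\le\lambda m_0,\qquad D_{m_1}\le0 .$$

Next consider the counts of configurations with index in $[1,m]$ or $(m,\lambda m]$ and quantile in $[0,x_k]$ or $(x_{k+1},x_k]$. For $\bar m/K\le m\le\bar m$, their means are at least a positive power of $R$. By Chernoff and union bounds, with probability tending to one, all of them lie between $3/4$ and $5/4$ times their means. We work on both events.

*Step 2: a backlog is released in improving order.* Call the set of configurations with $u_i\le x_1$ the *band*. Its members are the low configurations with the largest $v_i$. For large $K$, it contains at most $2\bar mx_1\le\sqrt{\bar m}/K$ of the first $\bar m$ configurations. Hence $\mathrm{Top}_0$ contains no band member while $m_0\le N_0\le\lambda m_0$.

Call a band member *held* if its index lies in $(m_0,\lambda m_0]$. Since $D_{m_1}\le0$, all held configurations are promoted from rung 0 before configuration $m_1+1$ starts.

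Let $j$ be held, and let $i>m_0$ have $u_i<u_j$. Then $i$ is in the band and $v_i>v_j$. Whenever $i$ belongs to $\mathrm{Top}_0$, so does $j$. As at most one configuration is promotable at a time, $j$ is promoted first. In particular, the held configurations leave rung 0 in decreasing order of quantile.

*Step 3: the backlog climbs.* We claim that every held $j$ with $u_j\le x_k$ runs through rungs $1,\dots,k$ without a pause. This is clear for $k=1$.

Assume the claim for $k<K$, and let $j$ be held with $u_j\le x_{k+1}$. There is one worker, so when $j$ completes rung $k$, all held configurations with quantile in $(x_{k+1},x_k]$ have already done so. Thus
$$N_k\ge\tfrac34\,\xi x_k(\lambda-1)m_0\ge3\eta x_km_0 .$$
By Step 2, every better configuration at that rung has index at most $m_0$. The rank of $j$ is therefore at most $1+\frac54x_km_0\le N_k/\eta$, and $j$ is promoted at once. This proves the claim.

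At least $\frac34x_K(\lambda-1)m_0\ge R^{1/2-2\kappa/3}/K^2$ configurations are thus fully trained. For large $K$, this exceeds $R^{1/2-\kappa}$. ∎

## C ERROR ANALYSIS PROOFS

Both proofs use the following observation. If an index $i^*$ is a function of the configurations alone, then its $K+1$ jobs have expected total duration at most $2\mu R$. By Markov's inequality,
$$\Pr\Big(\sum_{k}\eta^kX_{i^*,k}\le40\mu R\Big)\ge0.95. \tag{6}$$

### C.1 Proof of Theorem 3

Take $\delta=L^{-2}$ and $n_0=\bar n/2$, so that $n_0\ge L^4/\epsilon\ge L^4R$. By Lemmas 5 and 6, with probability at least $0.89$,
$$S_{\bar n}\le\frac{C\mu}P\Big((K+1)\bar n+RQ(\bar n/Q)^{1/\eta}\Big)\le C'\mu L^6\Big(\frac1{P\epsilon}+R(P\epsilon)^{-1/\eta}\Big). \tag{7}$$
We show that a good configuration finishes soon after $S_{\bar n}$.

Let $i^*$ be the first index with $u_{i^*}\le\delta\epsilon$. Call a job *slow* if its runtime factor exceeds $2L\mu$. With probability at least $0.99$, all of the following hold.

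- (i) $i^*\le n_0$. This fails with probability at most $e^{-L^2}$.
- (ii) $U(m,3\delta h_k)\le6\delta mh_k$ for all $m\ge n_0$ and $k<K$. Each case fails with probability at most $e^{-\delta mh_k}$, and $\delta n_0h_k\ge L^2$.
- (iii) For all $k$ and $a\ge L^3$, at most $a/L$ of the first $a$ rung-$k$ jobs are slow. Under the conditioning used in Lemma 5, each job is slow with probability at most $1/(2L)$. Each case therefore fails with probability at most $e^{-a/(6L)}$.

Assume (i)–(iii), (6) and (7). Together they have probability at least $3/4$.

Call a time $t\ge S_{\bar n}$ *open* if $q_k\ge6\delta n(t)h_k$ for all $k<K$. Any configuration that beats $i^*$ at rung $k$ has quantile at most $(1+\delta)\delta\epsilon+\delta h_k\le3\delta h_k$. By (ii), at an open time $i^*$ lies in $\mathrm{Top}_k$ for every rung $k<K$ that it has completed. It is therefore running or finished. By (6), it finishes by the end of any open interval of length $40\mu R$.

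We next show that such an interval comes soon. Let $s\ge S_{\bar n}$. Suppose that $a\ge n_0\eta^{-k}/2$ jobs of a rung $k<K$ have been launched. By (iii), at least $(1-1/L)a$ of them complete within a further time $2L\mu\eta^k$. At that point
$$q_k\ge(1-1/L)\,a/\eta-1\ge(1-1/L)^2a/\eta,$$
and at least $q_k$ jobs of rung $k+1$ have been launched. Iterate from $a=n(s)$ at rung 0, using $(1-1/L)^{2K}\ge1/2$ and $\sum_{k<K}\eta^k\le R$. Since quotas never decrease,
$$q_k\ge n(s)h_k/2\quad\text{for all }k<K,\text{ at all times after }s+2L\mu R. \tag{8}$$

Divide the time after $S_{\bar n}$ into windows of length $3L\mu R$. If $n$ does not double during a window, then (8) makes the last third of that window open. This third has length $L\mu R\ge40\mu R$, so $i^*$ finishes.

If instead $n$ doubles in each of the first $L$ windows, then $n\ge2^LR\ge2R(P+2)$. By (2), every later time is open.

In both cases, $T_\epsilon\le S_{\bar n}+3L(L+1)\mu R$. Combining this with (7) proves the theorem. ∎

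### C.2 Proof of Theorem 4

By Chernoff and union bounds, for large $C_0$ the following holds with probability at least $0.99$. For all $k<K$ and all $m$ with $mh_k\ge L$,
$$U(m,0.87h_k)\le0.9\,mh_k,\qquad U(m,1.4h_k)\ge1.3\,mh_k .$$
We draw two consequences.

*Good configurations pass.* Suppose that $nh_k\ge L$ and that $i$ has completed rung $k$, with $u_i\le0.7h_k$. Any configuration that beats it has quantile at most $0.87h_k$. Its rank is thus at most $0.9nh_k\le q_k$, so $i\in\mathrm{Top}_k$.

*Poor configurations stop.* Put $b=4(P+L)$, and suppose that $nh_k\ge b$. For $r<k$ we have $1.4h_k\le0.7h_r$. By the previous paragraph, every started configuration with quantile at most $1.4h_k$ is active or has completed rung $k$. By Lemma 4, at least $1.3nh_k-P-K\ge q_k$ of them have completed it. All of these beat any configuration with quantile above $2h_k$, which therefore lies outside $\mathrm{Top}_k$.

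Now let $j$ be promoted from rung $k$. It left each rung $r\le k$ at a time with $n\ge j$. Apply the last conclusion to the largest $r\le k$ with $jh_r\ge b$. Either $r=k$ or $h_r<\eta b/j$, so
$$u_j\le2h_k+2\eta b/j. \tag{9}$$
If no such $r$ exists, then $\eta b/j>1$ and (9) is trivial.

Put $m=LR+\lceil5/\epsilon\rceil$. Since no worker is idle, (9) gives
$$PS_m\le\sum_{j\le m}\Big(X_{j,0}+\sum_{k<K}\eta^{k+1}X_{j,k+1}\,\mathbf 1\{u_j\le2h_k+2\eta b/j\}\Big).$$
The right side has expectation at most $\mu\big((2K+1)m+4\eta bR(1+\ln m)\big)$. By Markov's inequality, outside a further event of probability $0.1$,
$$S_m\le C\mu L\Big(R+\frac{LR}P+\frac1{P\epsilon}\Big).$$

Finally, let $i^*$ be the first index after $LR$ with $u_{i^*}\le0.7\epsilon$. With probability at least $1-e^{-3.5}$, we have $i^*\le m$. Once it has started, $nh_k\ge L$ and $u_{i^*}\le0.7h_k$ for every $k<K$. It therefore enters each $\mathrm{Top}_k$ on arrival, and its own worker promotes it at once. By (6), $T_\epsilon\le S_m+40\mu R$. The failure probabilities sum to less than $1/4$. ∎
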